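\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newcommand{\Rr}{\mathbb{R}}
\DeclareMathOperator{\range}{range}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{Asu}{Assumption}
\newtheorem{rem}{Remark}

\title{A short proof of robust trajectory tracking without velocity measurements for a class of mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short and self-contained proof is given for the main theorem of Javanmardi, Borja, Yazdanpanah and Scherpen (2023). The theorem concerns mechanical systems, possibly underactuated, with constant inertia and input matrices and a constant matched disturbance. It states that a dynamic position-feedback controller tracks a feasible trajectory exponentially, provided that the design satisfies matching and reference equations, a two-sided Hessian bound, and two eigenvalue conditions. Tracking is global if the Hessian bound is global, and local if the bound holds in a tube of fixed radius around the reference. Earlier arguments obtain a contraction metric from a Riccati equation or from the bounded real lemma. We instead attach two exponential tails to the weighted tracking error and apply one Plancherel inequality. This yields the pointwise error estimate directly, with an explicit rate and an explicit overshoot bound.
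\end{abstract}

\noindent\textbf{Keywords:} Port-Hamiltonian systems, Trajectory tracking, Underactuated systems, Disturbance rejection, Plancherel's identity.

\section{Introduction}

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) stabilizes a plant by giving the closed loop a port-Hamiltonian (pH) form with a prescribed energy, e.g., \citet{ortega2002}. Its timed version, introduced in \citet{yaghmaei2017}, treats tracking problems. There, the closed loop is designed so that the reference is one of its solutions and its solutions approach each other. In \citet{javanmardi2023}, the authors combine this method with dynamic extensions. Their main result, Theorem~4 of that paper, gives exponential tracking and rejection of constant matched disturbances from position measurements alone, for mechanical systems with constant inertia and input matrices.

The difficult part of that theorem is the convergence of solutions, which is imported from \citet{yaghmaei2017}. The key hypothesis is that a certain Hamiltonian matrix has no imaginary eigenvalues. The theory of algebraic Riccati equations turns this hypothesis into a symmetric solution of such an equation. That solution is shown to be positive definite and to define a contraction metric, and the convergence theorem of \citet{lohmiller1998} is then applied. In \citet{barabanov2019}, the contraction condition is improved to a linear matrix inequality (LMI). More recently, \citet{shima2026} prove that an LMI of this type is also necessary for a constant quadratic metric to serve all energies with the given curvature bounds, and they characterize the best such rate by a frequency test. Convergence follows quickly once a solution of the LMI is available. However, to obtain that solution from an eigenvalue or frequency hypothesis, one again uses the Riccati existence theorem or the bounded real lemma.

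The tracking theorem itself does not mention a metric, and we prove it without one. Our tools come from absolute stability theory, and the convergence statement is, qualitatively, a case of the circle criterion of \citet{sandberg1964} and \citet{zames1966}. The link between imaginary eigenvalues of Hamiltonian matrices and singular values is that of \citet{byers1988} and \citet{boyd1989}. Continuing a solution by a stable linear flow before passing to the frequency domain goes back to \citet{popov1961}. Extending a trajectory into the past for the same purpose is familiar from dissipativity theory; see \citet{willems1971} and the proof of Lemma~2.5 in \citet{gannot2019}. Exponential weighting is also classical, e.g., \citet{desoer1975}, \citet{guiver2019}.

The usual small-gain proof built from these tools has several stages after the frequency bound. It writes the variation-of-constants formula, checks that a small exponential weight preserves stability and the gain condition, truncates, absorbs the feedback term to get an $L^2$ bound, and converts that bound into a pointwise one. Here, the two tails and the weight are chosen so that a single integral inequality is already the pointwise estimate. The paper thus offers the following:
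\begin{itemize}
\item A proof of \citet[Theorem~4]{javanmardi2023}, under its original hypotheses, that needs only Plancherel's identity beyond elementary linear algebra and differential equations. It uses no Riccati equation, LMI, small-gain theorem or contraction theorem.
\item Explicit expressions for the decay rate, the overshoot bound and, in the local case, a set of admissible initial errors.
\end{itemize}

Section~\ref{sec:pre} states the conditions on the target dynamics and describes the plant. The convergence estimate is proved in Section~\ref{sec:est}, and the tracking theorem is derived from it in Section~\ref{sec:track}. Section~\ref{sec:con} closes the paper.

\medskip
\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $W^{\mathsf H}$ for the conjugate transpose. The symbols $\prec$ and $\preceq$ refer to the order on symmetric matrices. Gradients and Hessians never involve the time variable. If $G$ has full column rank, then $G^\dagger\triangleq(G^\top G)^{-1}G^\top$, and $G^\perp$ is any matrix whose kernel is $\range G$. The Fourier transform is $\hat f(\omega)\triangleq\int_{\Rr}e^{-i\omega t}f(t)\,dt$. Plancherel's identity states that $\int_{\Rr}|\hat f|^2d\omega=2\pi\int_{\Rr}|f|^2dt$ for vector-valued $f\in L^1\cap L^2$.

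\section{Preliminaries}\label{sec:pre}

\subsection{Target dynamics in timed IDA-PBC}

The closed loops of interest have the form
\begin{equation}\label{eq:target}
\dot\theta=P\,\nabla H_d(\theta,t)+b,\qquad \theta\in\Rr^k,\quad t\ge0,
\end{equation}
where $P\in\Rr^{k\times k}$ and $b\in\Rr^k$ are constant, and $\nabla H_d$ and $\nabla^2H_d$ are continuous in $(\theta,t)$. The conditions imposed in \citet[Corollary~3]{javanmardi2023} are the following.
\begin{itemize}[leftmargin=3em]
\item[\textbf{C1.}] $P$ is Hurwitz.
\item[\textbf{C2.}] For some constants $0<\alpha<\beta$ and some open set $D\subseteq\Rr^k$,
\[
\alpha I\prec\nabla^2H_d(\theta,t)\prec\beta I\qquad\text{for all }\theta\in D,\ t\ge0 .
\]
\item[\textbf{C3.}] With $\rho\triangleq1-\alpha/\beta$ and some $\varepsilon>0$, the imaginary axis contains no eigenvalue of
\[
N\triangleq\begin{bmatrix}P&\rho PP^\top\\-(\rho+\varepsilon)I&-P^\top\end{bmatrix}.
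\]
\end{itemize}
To these data we associate
\begin{equation}\label{eq:const}
\kappa\triangleq\sqrt{\rho(\rho+\varepsilon)},\qquad
\lambda\triangleq\frac{\beta(\kappa-\rho)}{\|P^{-1}\|},\qquad
|v|_P^2\triangleq\int_0^\infty|e^{Ps}v|^2\,ds .
\end{equation}
By C1, $P$ is invertible and $|\cdot|_P$ is a norm on $\Rr^k$. Since $\varepsilon>0$, we have $\kappa>\rho$, and hence $\lambda>0$.

\subsection{Mechanical systems with matched disturbances}

The plant has positions $q\in\Rr^n$, momenta $p\in\Rr^n$ and energy $\frac12p^\top M^{-1}p+V(q)$, where $V$ is continuously differentiable.

\begin{Asu}\label{as:const}
The inertia matrix $M\succ0$ and the input matrix $G\in\Rr^{n\times m}$ are constant, and $G$ has rank $m\le n$.
\end{Asu}

With input $u\in\Rr^m$ and an unknown constant disturbance $d\in\Rr^m$, the dynamics are
\begin{equation}\label{eq:plant}
\dot q=M^{-1}p,\qquad \dot p=-\nabla V(q)+G(u+d).
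\end{equation}

\begin{dfn}
A continuously differentiable curve $(q^\star(t),p^\star(t))$, $t\ge0$, is \emph{feasible} if $\dot q^\star=M^{-1}p^\star$ and $\dot p^\star=-\nabla V(q^\star)+Gu^\star$ for some function $u^\star(t)$.
\end{dfn}

\section{Exponential convergence without a contraction metric}\label{sec:est}

This section proves the estimate on which the tracking theorem rests. The first step is to read C3 as a bound on singular values.

\begin{lem}\label{lem:freq}
Suppose that C1 and C3 hold, and let $W(\omega)\triangleq I-i\omega P^{-1}$. Then $\kappa<1$, and
\[
|W(\omega)v|\ge\kappa|v|\qquad\text{for all }\omega\in\Rr,\ v\in\mathbb C^k .
\]
\end{lem}

\begin{proof}
The lower left block of $i\omega I-N$ is a multiple of the identity, and the lower right block is invertible by C1. Taking a Schur complement and using $PW=P-i\omega I$, we get
\begin{align*}
\det(i\omega I-N)&=\det\big((i\omega I-P)(i\omega I+P^\top)+\kappa^2PP^\top\big)\\
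&=(\det P)^2\det\big(\kappa^2I-W(\omega)W(\omega)^{\mathsf H}\big).
\end{align*}
By C3, the least singular value of $W(\omega)$ never equals $\kappa$. It is continuous in $\omega$ and at least $|\omega|/\|P\|-1$, so it exceeds $\kappa$ for every $\omega$. At $\omega=0$, this gives $\kappa<1$.
\end{proof}

The next proposition contains the main argument.

\begin{pro}\label{pro:main}
Suppose that C1 and C3 hold. Let $S(t)$ be continuous and symmetric, with $\alpha I\preceq S(t)\preceq\beta I$ for $0\le t\le T$. Then every solution of $\dot x=PS(t)x$ satisfies
\begin{equation}\label{eq:lin}
|x(T)|_P\le\frac2\kappa\,e^{-\lambda T}|x(0)|_P .
\end{equation}
\end{pro}

\begin{proof}
Weight the solution and attach a tail at each end:
\[
f(t)\triangleq
\begin{cases}
e^{-\beta Pt}\,x(0), & t\le0,\\
e^{\lambda t}\,x(t), & 0\le t\le T,\\
e^{\beta P(t-T)}\,e^{\lambda T}x(T), & t\ge T,
\end{cases}
\qquad\quad g\triangleq f-(\beta P)^{-1}\dot f .
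\]
The function $f$ is continuous and piecewise $C^1$. By C1, both $f$ and $\dot f$ decay exponentially as $|t|\to\infty$. Integration by parts therefore gives $\hat g(\omega)=W(\omega/\beta)\hat f(\omega)$. By Lemma~\ref{lem:freq} and Plancherel's identity,
\begin{equation}\label{eq:pl}
\int_{\Rr}\big(|g|^2-\kappa^2|f|^2\big)\,dt\ \ge\ 0 .
\end{equation}
We bound the contribution of each of the three intervals to this integral.
\begin{itemize}
\item For $t<0$, we have $g=2f$. The contribution is at most $4|x(0)|_P^2/\beta$.
\item For $0<t<T$, we have $\beta g=(\beta I-S-\lambda P^{-1})f$. Since $\|\beta I-S\|\le\beta\rho$ and $\lambda\|P^{-1}\|=\beta(\kappa-\rho)$, it follows that $|g|\le\kappa|f|$. The contribution is at most $0$.
\item For $t>T$, we have $g=0$. The contribution equals $-\kappa^2e^{2\lambda T}|x(T)|_P^2/\beta$.
\end{itemize}
Hence \eqref{eq:pl} gives $\kappa^2e^{2\lambda T}|x(T)|_P^2\le4|x(0)|_P^2$, which is \eqref{eq:lin}.
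\end{proof}

\begin{rem}
The same argument reaches every rate that passes the sharper test of \citet[Proposition~7]{shima2026}. This is not needed below. Let $c=(\alpha+\beta)/2$ and $\delta=(\beta-\alpha)/(\beta+\alpha)$. After rescaling the frequency, their test for a rate $\eta>0$ asks that $A=cP+\eta I$ be Hurwitz and that $\sup_\omega\|(i\omega I-A)^{-1}cP\|<1/\delta$. Build $f$ with $A$ and $\eta$ in place of $\beta P$ and $\lambda$, and set $g=(cP)^{-1}(Af-\dot f)$. The test gives \eqref{eq:pl} with $\delta$ in place of $\kappa$. On the three intervals, $g$ equals $2(cP)^{-1}Af$, $(I-S/c)f$ and $0$. Since $\|I-S/c\|\le\delta$, we obtain
\[
|x(T)|_A\le\frac{2\|(cP)^{-1}A\|}{\delta}\,e^{-\eta T}|x(0)|_A ,
\]
where $|\cdot|_A$ is defined as in \eqref{eq:const}.
\end{rem}

\section{Robust tracking without velocity measurements}\label{sec:track}

We now apply Proposition~\ref{pro:main} to the design in Section~5 of \citet{javanmardi2023}. Their $J_{d_{12}}$, $V_{d_3}$ and $\gamma_2$ are written here as $J$, $V_d$ and $\gamma$.

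The controller has states $z_1,z_2\in\Rr^m$, and $\theta\triangleq(q,p,z_1,z_2)\in\Rr^{2n+2m}$. The constant design parameters are $J\in\Rr^{n\times n}$, positive definite matrices $M_d\in\Rr^{n\times n}$ and $K_z,\Gamma_{33}\in\Rr^{m\times m}$, and full-rank matrices $\Gamma_{11},\Gamma_{12}\in\Rr^{n\times m}$ and $\Gamma_{21},\Gamma_{22}\in\Rr^{m\times n}$. The desired potential is $V_d(q,z_1,t)$. Its first and second derivatives in $(q,z_1)$ are continuous in all arguments. Define
\begin{equation}\label{eq:P}
P\triangleq\begin{bmatrix}
0&J&0&0\\
-J^\top&0&\Gamma_{11}&\Gamma_{12}\\
\Gamma_{21}&0&-\Gamma_{33}&0\\
\Gamma_{22}&0&0&0
\end{bmatrix},
\end{equation}
\begin{equation}\label{eq:Hd}
H_d(\theta,t)\triangleq\tfrac12p^\top M_d^{-1}p+V_d(q,z_1,t)+\tfrac12\big(z_2-\gamma(t)\big)^\top K_z\big(z_2-\gamma(t)\big),
\end{equation}
where the feedforward signal $\gamma$ is given in \eqref{eq:gamma} below. We use the abbreviations
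\[
B\triangleq\Gamma_{12}K_z,\qquad
\Psi(q,z_1,t)\triangleq-J^\top\nabla_qV_d+\Gamma_{11}\nabla_{z_1}V_d .
\]
The following is Theorem~4 of \citet{javanmardi2023}, with the constants and the region of validity made explicit.\footnote{In that paper, C2 is imposed on the function obtained from \eqref{eq:Hd} by a constant shift of $z_2$, which has the same Hessian. Formula \eqref{eq:gamma} is their equation (45) with its parentheses balanced.}

\begin{Thm}\label{thm:main}
Let the system \eqref{eq:plant} satisfy Assumption~\ref{as:const}, and let $(q^\star,p^\star)$ be feasible. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item For all $q$, $z_1$, $z_2$ and $t$, the matching equations
\begin{equation}\label{eq:match}
M^{-1}=JM_d^{-1},\qquad G^\perp\big(\nabla V+\Psi+B(z_2-\gamma)\big)=0
\end{equation}
are satisfied.
\item The matrix \eqref{eq:P} and the energy \eqref{eq:Hd} satisfy C1--C3.
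\item A function $z_1^\star(t)$, $t\ge0$, satisfies the reference equations
\begin{align*}
\dot z_1^\star&=\Gamma_{21}\nabla_qV_d(q^\star,z_1^\star,t)-\Gamma_{33}\nabla_{z_1}V_d(q^\star,z_1^\star,t),\\
0&=\Gamma_{22}\nabla_qV_d(q^\star,z_1^\star,t).
\end{align*}
\end{enumerate}
Apply the following controller, which involves neither $p$ nor $d$:
\begin{align}
u&=G^\dagger\big(\nabla V(q)+\Psi(q,z_1,t)+B(z_2-\gamma)\big),\label{eq:u}\\
\dot z_1&=\Gamma_{21}\nabla_qV_d-\Gamma_{33}\nabla_{z_1}V_d,\qquad
\dot z_2=\Gamma_{22}\nabla_qV_d,\label{eq:z}\\
\gamma(t)&=(G^\top B)^{-1}G^\top\big(\Psi(q^\star,z_1^\star,t)-\dot p^\star\big).\label{eq:gamma}
\end{align}
For any constant $d$, let $\theta^\star\triangleq(q^\star,p^\star,z_1^\star,-B^\dagger Gd)$. Then every closed-loop solution satisfies
\begin{equation}\label{eq:est}
|\theta(t)-\theta^\star(t)|_P\le\frac2\kappa\,e^{-\lambda t}\,|\theta(0)-\theta^\star(0)|_P
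\end{equation}
whenever the segment joining $\theta^\star(s)$ to $\theta(s)$ lies in $D$ for all $s\in[0,t]$. Moreover, the solution exists and satisfies \eqref{eq:est} for all $t\ge0$ in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item For some $r>0$, the set $D$ contains the ball $\{\theta:|\theta-\theta^\star(t)|_P\le r\}$ for every $t\ge0$, and $|\theta(0)-\theta^\star(0)|_P<\kappa r/2$.
\item $D=\Rr^{2n+2m}$, and $\theta(0)$ is arbitrary.
\end{enumerate}
In both cases, the tracking error $(q-q^\star,p-p^\star)$ and the uncompensated disturbance $Bz_2+Gd$ tend to zero exponentially.
\end{Thm}

\begin{proof}
\emph{The closed loop.} Since $z_2$ is arbitrary, the second equation in \eqref{eq:match} says, whatever $\gamma$ is, that the columns of $B$ and the vector $\nabla V+\Psi$ lie in $\range G$. As $B$ has rank $m$, we have $\range B=\range G$. Thus $G^\top B$ is invertible, so \eqref{eq:gamma} is well defined, and $BB^\dagger Gd=Gd$. Because $GG^\dagger$ is the identity on $\range G$, substituting \eqref{eq:u} in \eqref{eq:plant} gives
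\begin{equation}\label{eq:p}
\dot p=\Psi+B(z_2-\gamma)+Gd .
\end{equation}
Together with $\dot q=JM_d^{-1}p$ and \eqref{eq:z}, this is the system \eqref{eq:target} with $b=(0,Gd,0,0)$.

\emph{The reference is a solution.} The curve $\theta^\star$ satisfies the equation for $q$ by feasibility, and it satisfies \eqref{eq:z} by (iii). Write $\Psi^\star=\Psi(q^\star,z_1^\star,t)$. The vector
\[
\Psi^\star-\dot p^\star=\Psi^\star+\nabla V(q^\star)-Gu^\star
\]
lies in $\range G$, so it equals $Bv$ for some $v$. Then \eqref{eq:gamma} gives $\gamma=v$. Hence $\dot p^\star=\Psi^\star-B\gamma$, which is \eqref{eq:p} at $z_2=-B^\dagger Gd$.

\emph{Convergence.} The error $x\triangleq\theta-\theta^\star$ is the difference of two solutions of \eqref{eq:target}, so
\[
\dot x=PS(t)x,\qquad S(t)\triangleq\int_0^1\nabla^2H_d\big(\theta^\star(t)+\sigma x(t),t\big)\,d\sigma .
\]
While the segment lies in $D$, condition C2 gives $\alpha I\preceq S\preceq\beta I$. Proposition~\ref{pro:main} then yields \eqref{eq:est}.

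In case (a), $|x(0)|_P<r$ because $\kappa<1$. If $|x|_P$ reached $r$ for the first time at $t_1$, the segments would lie in $D$ up to $t_1$, and \eqref{eq:est} would give $|x(t_1)|_P<r$, a contradiction. So $|x|_P$ stays below $r$. The solution therefore cannot escape in finite time, and \eqref{eq:est} holds for all $t\ge0$. Case (b) is case (a) with $r$ large. Finally, $q-q^\star$, $p-p^\star$ and $Bz_2+Gd=B(z_2+B^\dagger Gd)$ are fixed linear functions of $x$.
\end{proof}

\begin{rem}
The original statement leaves the region of attraction implicit, and C2 gives no information outside $D$. The original proof relies on \citet{lohmiller1998}, where either a ball of constant radius around the reference stays in the contraction region, or that region is the whole space. These two situations correspond to (a) and (b). If a constant contraction metric is known, its balls of fixed radius around $\theta^\star$ that stay in $D$ are convex and invariant, so \eqref{eq:est} applies on them too.

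Proposition~\ref{pro:main} also covers a connected, forward invariant set $D$ that is not convex. Suppose that $\theta^\star(0),\theta(0)\in D$, join them by a smooth path in $D$ of $|\cdot|_P$-length $\ell$, and transport the path by the flow. Its tangent vectors solve $\dot x=P\,\nabla^2H_d\,x$, with the Hessian evaluated in $D$. Integrating \eqref{eq:lin} along the path gives $|\theta(t)-\theta^\star(t)|_P\le(2/\kappa)e^{-\lambda t}\ell$.
\end{rem}

\begin{rem}
The constants $\kappa$ and $\lambda$ depend neither on $d$ nor on the choice of initial time. In case (a), the admissible initial states do depend on $d$, through the last component of $\theta^\star$.
\end{rem}

\begin{rem}
The convergence step uses only the form \eqref{eq:target} and C1--C3, and not the block structure \eqref{eq:P}. It therefore also replaces the appeal to contraction theory in Theorems~2 and~3 of \citet{javanmardi2023}, whose closed loops have that form, with the same provisos on $D$.
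\end{rem}

\section{Conclusion}\label{sec:con}

This paper has proved the robust position-feedback tracking theorem of \citet{javanmardi2023} directly from its hypotheses. A determinant identity turns the eigenvalue condition into a singular-value bound. Plancherel's identity, applied to the weighted error with two exponential tails, turns that bound into exponential decay. The argument does not produce a quadratic contraction metric. When such a metric is wanted for other purposes, the Riccati and LMI methods remain the way to compute it.

\end{document}
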